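# Noise, Stability and Significance of Communities at Resolutions Above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities are often found by minimizing the Potts Hamiltonian of Reichardt and Bornholdt at several resolutions $\gamma$ and trusting what the ground states have in common. We justify this practice for $\gamma>1$ in the limit of large mean degree $k$. We first consider a sparse random graph, with expected degrees at least a fixed fraction of $k$, on which a weak nonnegative signal of arbitrary shape is superposed. For bounded $\gamma$ with $k(\gamma-1)^2\to\infty$, we show that the noise acts, to leading order, as an explicit chemical potential for the number of groups. The spurious part of the ground state is chaotic in $\gamma$, so the consensus of two separated resolutions removes it. This gives the modularity of random graphs with its exact constant. It also shows that a planted partition into many equal groups is recovered down to the information-theoretic threshold. Finally, we consider arbitrary networks on $N$ nodes with $k\to\infty$, maximum degree $N^{o(1)}$, and a ratio of arithmetic to geometric mean degree at most $\beta$. A partition that is optimal at two fixed resolutions, whose values of $\gamma-1$ differ by a factor of at least $8\beta^2$, has an exponentially small $P$-value. So does a sufficiently long and widely spaced hierarchy of ground states.

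## I. Introduction

A clustering procedure returns clusters whatever it is given, and its user must decide which of them to believe. For networks, a widely used procedure is to minimize the Potts Hamiltonian of Reichardt and Bornholdt [1]. It compares the number of links inside groups with $\gamma$ times the number expected under a null model. At $\gamma=1$ it contains the modularity of Newman and Girvan [2]. Reference [1] offers two ways to judge a ground state. One is to compare its energy with that of a random graph. The other is to compute ground states independently at several resolutions and see whether they agree or form a hierarchy. The second test has become common practice, through searches for plateaus [3–5] and consensus across resolutions [6].

The theory of the first test has concentrated on $\gamma=1$. Random graphs have sizable modularity [7]. The order $k^{-1/2}$ predicted in [1] was proved by McDiarmid and Skerman [8], with better constants in [9], and the minimum bisection is governed by the Parisi formula [10]. For planted structure, Bickel and Chen [11] gave conditions for consistency with a fixed number of groups. Newman [12] showed that the Hamiltonian is a block model likelihood when $\gamma$ matches the model parameters. Banks *et al.* [13] bounded the detection threshold when these parameters are known. The support for the second test is, to our knowledge, numerical. It leaves open whether noise can produce a plateau or a hierarchy, whether real communities must produce one, and how the two tests are related.

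We address these questions for $\gamma>1$ and large mean degree. First, we derive a $P$-value bound that holds at finite size for any null model with independent links. We then show that, among sparse ensembles with independent links and equal expected degrees, the Erdős–Rényi graph is asymptotically the least modular.

Next, we solve the ground state problem, to leading order, for a sparse random graph carrying a weak signal. For fixed $\gamma$, weak means that the signal adds $O(\ln k)$ expected links per node. This is the scale on which signal and noise compete. The signal may be hierarchical, overlapping, or of no block form at all. The noise adds a fixed reward per group to the noiseless quality function (Theorem 4). From this we obtain the modularity of random graphs, chaos in the resolution, and a sharp recovery threshold for many equal groups.

In the last part we drop the assumption that the network is random. For networks of maximum degree $N^{o(1)}$ and bounded degree heterogeneity, passing the second test over a wide enough range implies passing the first (Theorem 9).

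All results concern optimal or nearly optimal partitions, and we make no claim that these can be found efficiently. The asymptotic results cover neither bounded degrees nor the window $\gamma-1=O(k^{-1/2})$.

## II. The Hamiltonian as a Likelihood Ratio

We write $ij$ for an unordered pair of distinct nodes and identify a partition with its set of internal pairs. Thus $\sigma\subset\tau$ means that $\sigma$ refines $\tau$, and $\sigma\cap\tau$ is the common refinement. The set of all pairs is $\mathbf 1$, and $n(\sigma)$ is the number of groups, singletons included. For an array $x$ indexed by pairs, put $x(D)=\sum_{ij\in D}x_{ij}$ and $x_i=\sum_{j\ne i}x_{ij}$.

Given an adjacency matrix $A$ and a null model $p_{ij}\in[0,1]$, the negative of the Hamiltonian of [1] is the total cohesion
$$C_\gamma(\sigma)=A(\sigma)-\gamma p(\sigma),\qquad C^*(\gamma)=\max_\sigma C_\gamma(\sigma).\tag{1}$$
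The number of groups is unrestricted. For $\gamma>1$ define $\theta>0$, $\rho$ and $h$ by
$$\gamma=\frac{e^\theta-1}{\theta},\qquad \rho=e^\theta,\qquad h=\rho\theta-\rho+1=\theta(\rho-\gamma).\tag{2}$$
The first relation is Newman's correspondence [12] between a resolution and a density contrast $\rho$.

Limits are taken as $N\to\infty$, with a degree scale $k$ such that
$$1<\gamma=O(1),\qquad L=\ln(k\theta^2)\to\infty.\tag{3}$$
Then $\gamma-1\asymp\rho-1\asymp\theta$ and $h\asymp\theta^2$. For fixed $\gamma$ we have $L\sim\ln k$. A *near ground state* is a partition with $C_\gamma\ge C^*(\gamma)-o(NL/\theta)$, where the error term is arbitrary but prescribed. We write whp for "with probability tending to one".

Suppose that the links are independent, with probabilities $W_{ij}$. For a real array $t$, set
$$\Lambda_t(D)=\sum_{ij\in D}\big[t_{ij}A_{ij}-(e^{t_{ij}}-1)W_{ij}\big].$$
Since $1+x\le e^x$, we have $\mathbb E e^{\Lambda_t(D)}\le1$. We need three estimates. The last two use random merging of groups, an idea of Dinh and Thai [14].

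**Lemma 1.**

(a) *If $x\ge0$, then $\sum_F\prod_{ij\in F}x_{ij}\le(1+2x(\mathbf 1)/N)^N$, where $F$ runs over all forests on the nodes.*

(b) *Fix a set $D$ of pairs and $u\ge N$. With probability at least $1-e^{-u}$, every partition $\xi$ satisfies*
$$|A(D\cap\xi)-W(D\cap\xi)|=O\big(\sqrt{uW(D)}+u\big).$$

(c) *Assume (3) and $W(\mathbf 1)=O(Nk)$. Fix a partition $\pi$, an array with $|t_{ij}|\le2\theta$, and $u\ge N$. With probability at least $1-2e^{-u}$, every partition $\tau\supset\pi$ satisfies*
$$\Lambda_t(\tau\setminus\pi)\le n(\pi)L+O(u).$$

*Proof.* (a) Root each tree at its smallest node and let every other node choose its parent. This bounds the sum by $\prod_i(1+x_i)$. Now use the inequality of arithmetic and geometric means.

(b) Give the groups of $\xi$ independent random signs, and let $s_i$ be the sign of node $i$. Then $\mathbb E s_is_j$ is the indicator of $ij\in\xi$. Hence every array $y$ satisfies
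$$|y(\xi)|\le\max_{s\in\{\pm1\}^N}\Big|\sum_{ij}y_{ij}s_is_j\Big|.\tag{4}$$
Take $y=A-W$ on $D$ and zero elsewhere, and apply Bernstein's inequality to each of the $2^N$ sums.

(c) Let $q=\lceil k\theta^2\rceil$. With probability at least $1-e^{-u}$, each of the $q^{n(\pi)}$ colorings $\sigma$ of the groups of $\pi$ has $\Lambda_t(\sigma\setminus\pi)\le n(\pi)\ln q+u$. Moreover,
$$\mathbb E e^{-\Lambda_t(\mathbf 1\setminus\pi)}\le\exp\sum_{ij}W_{ij}(e^{t_{ij}}+e^{-t_{ij}}-2)=e^{O(Nq)},$$
so $\Lambda_t(\mathbf 1\setminus\pi)\ge-O(Nq)-u$ with the same probability. On these two events, averaging over a uniform $q$-coloring of the groups of $\tau$ gives
$$(1-1/q)\Lambda_t(\tau\setminus\pi)+\Lambda_t(\mathbf 1\setminus\pi)/q\le n(\pi)\ln q+u.$$
The claim follows because $(\ln q)/(1-1/q)=L+O(1)$. ∎

Part (a) already yields a significance test for hierarchies. Call $a_1,\dots,a_m\ge0$ *admissible* for the resolutions $\gamma_1,\dots,\gamma_m$ if
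$$e^{a_1+\dots+a_l}-1\le a_1\gamma_1+\dots+a_l\gamma_l\qquad\text{for all }l\le m.\tag{5}$$
For a single resolution, $a_1=\theta$ is admissible.

**Proposition 2.** *Let the network be drawn from any null model with independent links, $W=p$, and put $k_0=2p(\mathbf 1)/N$. For admissible weights, the probability that some partitions $\sigma_1\supset\dots\supset\sigma_m$ satisfy $\sum_la_lC_{\gamma_l}(\sigma_l)\ge z$ is at most*
$$\big(1+m\,e^{a_1+\dots+a_m}k_0\big)^Ne^{-z}.$$

*Proof.* Splitting all groups into connected components preserves nesting and does not decrease any cohesion. We may therefore assume that the $\sigma_l$ are the component partitions of forests $F_1\supset\dots\supset F_m$ made of links.

Fix such a chain of forests, and let $t_{ij}$ be the sum of the $a_l$ with $ij\in\sigma_l$. By (5), $\sum_la_lC_{\gamma_l}(\sigma_l)\le\Lambda_t(\sigma_1)$. By independence,
$$\mathbb E\Big[e^{\Lambda_t(\sigma_1)}\prod_{ij\in F_1}A_{ij}\Big]\le\prod_{ij\in F_1}e^{a_1+\dots+a_m}p_{ij}.$$
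Each $F_1$ starts $m^{|F_1|}$ chains. Sum with Lemma 1(a) and apply Markov's inequality. ∎

## III. A Lower Bound for Ensembles with Equal Expected Degrees

For fixed $\gamma$, Proposition 2 bounds the cohesion of a null network by about $N\ln k/\theta$. We now show that this value is reached by every sparse ensemble with independent links and equal expected degrees.

**Theorem 3.** *Assume (3). Let the links be independent, with $\max W_{ij}\to0$ and $W_i=(1+o(1))k$ uniformly in $i$. Let $p$ be any deterministic null model with $p(\mathbf 1)\le W(\mathbf 1)$. Then whp*
$$C^*(\gamma)\ge(1-o(1))NL/\theta.$$

We combine a weak second moment bound with concentration, as Frieze did for independent sets [15]. For related large deviation estimates in Erdős–Rényi graphs, see [16]. A sum over forests allows us to treat arbitrary $W$.

*Proof.* **Tilting.** Put $\ell_{ij}=e^{\theta A_{ij}}/\mathbb E e^{\theta A_{ij}}$ and $\ell_D=\prod_{ij\in D}\ell_{ij}$. With $W'_{ij}=\mathbb E[A_{ij}\ell_{ij}]$ and $J_{ij}=\mathbb E[\ell_{ij}\ln\ell_{ij}]$, we have
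$$\ln\ell_{ij}=\theta(A_{ij}-W'_{ij})+J_{ij}.\tag{6}$$
Under the tilt $e^{tA_{ij}}$, where $0\le t\le\theta$, the variance of $A_{ij}$ is $(1+o(1))e^tW_{ij}$. Integrating it against $dt$ and against $t\,dt$ gives, uniformly,
$$W'_{ij}-W_{ij}=(1+o(1))(\rho-1)W_{ij},\qquad J_{ij}=(1+o(1))hW_{ij}.$$

Let $q=\lceil kh/2L\rceil$ and $\nu=W(\mathbf 1)/q$. Then $\ln q\sim L$ and $\nu\sim NL/h$. Let $\sigma$ be a uniform $q$-coloring of the nodes, so that the events $ij\in\sigma$ are pairwise independent. The sum $J_i^\sigma=\sum_{j:\,ij\in\sigma}J_{ij}$ has mean $(2+o(1))L$ and variance $O(L)$. By the inequalities of Chebyshev and Markov, there is a deterministic set $\mathcal G$ of colorings, of probability $1-o(1)$, on which
$$|W(\sigma)-\nu|\le N/\theta,\qquad p(\sigma)\le\nu+N/\theta,\qquad \sum_i|J_i^\sigma-2L|=o(NL).\tag{7}$$

Let $\Omega_\sigma$ be the event that $\theta|A(\xi)-W'(\xi)|\le cN\sqrt L$ for all partitions $\xi\subset\sigma$. It depends only on the pairs in $\sigma$. For $\sigma\in\mathcal G$ and a large constant $c$, Lemma 1(b) shows that it has probability at least $1-e^{-N}$ under the law with density $\ell_\sigma$. Therefore
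$$Z=\mathbb E_\sigma\big[1_{\mathcal G}(\sigma)\,1_{\Omega_\sigma}\,\ell_\sigma\big]$$
satisfies $\mathbb EZ\to1$.

**Second moment.** Let $\tau$ be an independent coloring, and drop its indicators in $Z^2$. The factors of $\ell_\tau$ outside $\sigma$ integrate to one. On $\Omega_\sigma$, the remaining factors are bounded by (6). Thus
$$\mathbb EZ^2\le e^{o(NL)}\max_{\sigma\in\mathcal G}\mathbb E_\tau e^{J(\sigma\cap\tau)}.$$
As in the random cluster representation [17], expand
$$e^{J(\sigma\cap\tau)}=\prod_{ij\in\sigma}\big[1+(e^{J_{ij}}-1)1_{ij\in\tau}\big]$$
over subgraphs of $\sigma$. A subgraph with spanning forest $F$ lies in $\tau$ with probability $q^{-|F|}$. It contains $F$ and is contained in the component partition $\xi_F$ of $F$. Summing over these subgraphs and using $e^x-1\le xe^x$ gives
$$\mathbb E_\tau e^{J(\sigma\cap\tau)}\le\sum_{F\subset\sigma}q^{-|F|}e^{J(\xi_F)}\prod_{ij\in F}J_{ij}.$$

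Components with at most $\sqrt L$ nodes contribute at most $N\sqrt L$ to $J(\xi_F)$. The others contain at most $|F|+N/\sqrt L$ nodes. They contribute at most half the sum of $J_i^\sigma$ over these nodes, which is at most $L|F|+o(NL)$ by (7). Hence $q^{-|F|}e^{J(\xi_F)}\le e^{o(NL)}$. The remaining sum is $e^{O(N\ln L)}$ by Lemma 1(a). We conclude that
$$\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-o(NL)}.$$

**Concentration.** Let $X=\max_{\sigma\in\mathcal G}A(\sigma)$. On $\mathcal G$ we have $W'(\sigma)=\rho\nu+o(NL/\theta)$. So $Z>0$ implies $X\ge z$ for a deterministic integer $z=\rho\nu-o(NL/\theta)$.

One link changes $X$ by at most one, and $X\ge z$ can be certified by exhibiting $z$ links. For such functions, Talagrand's inequality [18, Theorem 7.7.1] states that
$$\mathbb P(X\le z-s\sqrt z)\,\mathbb P(X\ge z)\le e^{-s^2/4}.$$
Take $s=\eta\sqrt{NL}$ with $\eta>0$ fixed. Then whp $X\ge\rho\nu-O(\eta)NL/\theta$, and by (7),
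$$C^*(\gamma)\ge(\rho-\gamma)\nu-O(\eta)NL/\theta.$$
Since $\rho-\gamma=h/\theta$ and $\eta$ is arbitrary, the theorem follows. ∎

## IV. Derivation of the Effective Hamiltonian

We now superpose a signal on a random graph. The null model is
$$p_{ij}=\frac{k_ik_j}{Nk},\qquad \frac1N\sum_ik_i=k,\qquad \min_i k_i\ge ck,\qquad \max_i k_i^2=o(Nk),\tag{8}$$
with a constant $c>0$. Links are independent, with probabilities
$$W_{ij}=p_{ij}+S_{ij}\le1,\qquad S_{ij}\ge0,\qquad \max_iS_i=O(L/\theta).\tag{9}$$
Nothing else is assumed about the signal $S$. Define the deterministic quality function
$$\Phi(\pi)=W(\pi)-\gamma p(\pi)+\frac L\theta\,n(\pi).\tag{10}$$
It is the expected cohesion plus a reward, or chemical potential, of $L/\theta$ per group.

**Theorem 4.** *Assume (3), (8) and (9). Then whp*
$$C^*(\gamma)=\max_\pi\Phi(\pi)+o(NL/\theta),$$
*and every near ground state $\tau$ has a refinement $\pi$, its core, with the following properties. Here $D=\tau\setminus\pi$.*

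1. *The core nearly maximizes $\Phi$ and carries the signal in $\tau$:*
$$\Phi(\pi)=\max\Phi-o(NL/\theta),\qquad S(D)=o(NL/\theta).$$
*Each group of $\pi$ is connected by pairs with $S_{ij}>0$.*

2. *Links have their expected density on $\pi$, and $\rho$ times their expected density on $D$. Uniformly over all partitions $\xi$,*
$$A(\pi\cap\xi)=W(\pi\cap\xi)+o(NL/\theta),\qquad A(D\cap\xi)=\rho\,W(D\cap\xi)+o(NL/\theta).$$

3. *The weight of $D$ satisfies $hW(D)=n(\pi)L+o(NL)$.*

We call the pairs in $D$ *spurious*.

*Proof.* **Lower bound.** Let $\pi^*$ maximize $\Phi$. Compare it with the partition obtained by splitting one of its groups $B$ into singletons. Writing $S(B)$ and $p(B)$ for sums over the pairs in $B$, we find
$$S(B)-(\gamma-1)p(B)\ge(|B|-1)L/\theta.$$
As $S_{ij}\le1$, every nonsingleton group has at least $2L/\theta$ nodes. So $n(\pi^*)=|U|+o(N)$, where $U$ is the set of singletons. Summing over $B$ also gives $W(\pi^*)=O(NL/\theta^2)$. By Chebyshev's inequality, whp $A(\pi^*)=W(\pi^*)+o(NL/\theta)$.

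It remains to partition $U$ with cohesion $(|U|-o(N))L/\theta$. Set aside the at most $N/L$ nodes with $k_i>Lk$. Sort the other nodes of $U$ into $O(L\ln L)$ classes, within which the $k_i$ differ by a factor of at most $1+1/L$. Set aside the classes with fewer than $N/L^2$ nodes. In all, $o(N)$ nodes have been set aside, and they stay singletons.

Within a remaining class, the row sums of $p$ are $(1+o(1))k'$ for some $k'$ with $|\ln(k'/k)|=O(\ln L)$. Thin the links so that their probabilities are $p_{ij}$, and apply Theorem 3 to the class. It yields cohesion $(1-o(1))L/\theta$ per node. The errors and failure probabilities are uniform over classes, because Theorem 3 applies to every sequence of them. By Markov's inequality, the failing classes contain $o(N)$ nodes whp. Hence $C^*(\gamma)\ge\max\Phi-o(NL/\theta)$.

**Cores.** Put $\theta_0=\min(\theta,1)$, and apply Lemma 1(b) to an auxiliary random graph with link probabilities $\theta_0S_{ij}$. This shows that there is a deterministic graph $G$, supported where $S>0$, such that
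$$|G(\xi)-\theta_0S(\xi)|=O(N\sqrt L)\qquad\text{for all partitions }\xi.$$
Define the core $\pi$ of any partition $\tau$ to be the partition into connected components of $G\cap\tau$. Since $G(\tau)=G(\pi)$, we have
$$S(\tau\setminus\pi)=O(N\sqrt L/\theta).\tag{11}$$
Every core is spanned by a forest of $G$, and $G$ has $O(NL)$ links. By Lemma 1(a), there are only $e^{O(N\ln L)}$ cores.

Fix $\eta\in(0,1)$ and take $u=N\sqrt L$. A union bound shows that whp the following estimates all hold.

- Lemma 1(b) holds for the set of pairs of every core.
- Lemma 1(c) holds for every core, and for every partition with at most one nonsingleton group. In each case it holds for the arrays $t=\theta$, $t=\theta/2$ and $t_{ij}=\theta(1\pm\eta s_is_j)$, for all $s\in\{\pm1\}^N$.

We work on this event.

**Upper bound.** Use Lemma 1(c) with the partition into singletons and $t=\theta/2$. Because
$$\gamma\theta/2-(e^{\theta/2}-1)=\tfrac12(e^{\theta/2}-1)^2\ge\theta^2/8$$
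and $S(\mathbf 1)=O(NL/\theta)$, every partition satisfies
$$C_\gamma(\tau)\le O(NL/\theta)-\theta W(\tau)/4.\tag{12}$$
As $C^*\ge0$, every near ground state has $W(\tau)=O(NL/\theta^2)$. Lemma 1(b) now gives the first half of property 2.

By (2), $A(D)-\gamma p(D)=\Lambda_\theta(D)/\theta+\gamma S(D)$. Together with (11), this gives
$$C_\gamma(\tau)=\Phi(\pi)+\frac{\Lambda_\theta(D)-n(\pi)L}{\theta}+o(NL/\theta).$$
The middle term is at most $o(NL/\theta)$ by Lemma 1(c). Comparison with the lower bound proves the formula for $C^*$ and property 1. It also shows that
$$\Lambda_\theta(D)=n(\pi)L+o(NL).\tag{13}$$

**Spurious pairs.** For $t_{ij}=\theta(1\pm\eta s_is_j)$, Taylor expansion gives
$$\Lambda_t(D)=\Lambda_\theta(D)\pm\eta\theta\sum_{ij\in D}(A_{ij}-\rho W_{ij})s_is_j-O(\eta^2NL).$$
The left side is at most $n(\pi)L+o(NL)$. By (13), the sum on the right has absolute value at most $(O(\eta)+o(1))NL/\theta$, for every $s$. Since $\eta$ is arbitrary, (4) proves the second half of property 2. Inserting $A(D)=\rho W(D)+o(NL/\theta)$ into (13) gives property 3. ∎

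As an example, consider a planted hierarchy in which all nodes are equivalent and the pairs with $W_{ij}>\gamma p_{ij}$ form a partition $\sigma_\gamma$. In $\Phi(\pi^*)$, each singleton contributes $L/\theta$. Every other node contributes at most $\mathbb EC_\gamma(\sigma_\gamma)/N+O(1)$. Therefore
$$C^*(\gamma)=\max\{\mathbb EC_\gamma(\sigma_\gamma),\;NL/\theta\}+o(NL/\theta).$$
Each level of the hierarchy gives a straight line in $\gamma$, and the ground state follows the upper envelope of these lines and the noise curve.

## V. Modularity with Observed Degrees

The null model (8) uses expected degrees. In practice one maximizes
$$Q_\gamma(\tau)=\frac{A(\tau)}M-\gamma\sum_B\Big(\frac{\sum_{i\in B}A_i}{2M}\Big)^2,\qquad M=A(\mathbf 1),$$
where $B$ runs over the groups of $\tau$. Under the hypotheses of Theorem 4, this makes no difference to leading order.

Indeed, $S_i^2/k_i=O(L^2e^{-L})$, so $\chi=\sum_i(A_i-k_i)^2/k_i$ has expectation $O(N)$. Thus $\chi\le N\sqrt L$ whp. The Cauchy–Schwarz inequality gives $|2M-Nk|\le\sqrt{\chi Nk}=o(\theta Nk)$. Put
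$$P=\frac1{2Nk}\sum_B\Big(\sum_{i\in B}k_i\Big)^2=p(\tau)+o(N),$$
and define $\hat P$ in the same way with $A_i$ in place of $k_i$. The triangle and Cauchy–Schwarz inequalities give $|\hat P^{1/2}-P^{1/2}|\le\chi^{1/2}$. Hence, uniformly in $\tau$,
$$MQ_\gamma(\tau)=C_\gamma(\tau)+o\big(\theta p(\tau)+NL/\theta\big).$$
By (12), the maximizers of both $Q_\gamma$ and $C_\gamma$ have $p(\tau)=O(NL/\theta^2)$. So whp every maximizer of $Q_\gamma$ is a near ground state, and $M\max Q_\gamma=C^*(\gamma)+o(NL/\theta)$.

## VI. Ground States of Random Graphs

**Corollary 5.** *Assume (3) and (8), and let $S=0$. Then whp*
$$\max_\tau Q_\gamma(\tau)=(2+o(1))\frac{\ln(k\theta^2)}{k\theta},\tag{14}$$
*and every near ground state has $p(\tau)\sim NL/h$ and $A(\tau)/p(\tau)=\rho+o(\theta)$. If all $k_i$ are equal, then all but $o(N)$ nodes lie in groups of size $(2+o(1))NL/(kh)$.*

*Proof.* Both the maximizer of $\Phi$ and the core consist of singletons. Theorem 4 and Section V therefore give everything except the group sizes.

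Let $U$ be a union of groups of $\tau$, and let $\tau_U$ be the set of pairs of $\tau$ inside $U$. Use Lemma 1(c) with the partition consisting of the complement of $U$ and the singletons of $U$. Together with property 2, it gives $hp(\tau_U)\le|U|L+o(NL)$. The same holds for the complement of $U$, so property 3 forces equality up to $o(NL)$.

When all $k_i=k$, a node in a group of size $s$ contributes $k(s-1)/2N$ to $p(\tau_U)$. Take for $U$ the union of the groups larger than $(2+\varepsilon)NL/(kh)$, and then the union of those smaller than $(2-\varepsilon)NL/(kh)$. In both cases $|U|=o(N)$. ∎

The value (14) does not depend on the shape of the degree distribution. It shows that Erdős–Rényi graphs attain the bound of Theorem 3. Apart from $o(N)$ nodes, their ground states are nearly equal divisions into about $kh/2L$ groups. The equipartition predicted in [1] for $\gamma=1$ thus holds asymptotically throughout the range (3).

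The corollary also carries a warning. In [12], the resolution is updated to $(\omega_{\rm in}-\omega_{\rm out})/\ln(\omega_{\rm in}/\omega_{\rm out})$, using the relative link densities of the current optimum. In pure noise these densities tend to $\rho$ and $1$. By (2), every fixed $\gamma>1$ is then an asymptotic fixed point, so approximate self-consistency is no evidence of structure.

## VII. Stability of Communities under a Change of Resolution

Spurious pairs have relative density $\rho$, and $\rho$ depends on $\gamma$. The same pairs therefore cannot be spurious at two separated resolutions.

**Corollary 6.** *Assume (3), (8) and (9) at two resolutions with $\theta_1\asymp\theta_2\asymp\theta_2-\theta_1$, for instance at fixed $1<\gamma_1<\gamma_2$. Whp, any near ground states $\tau_1,\tau_2$, with cores $\pi_1,\pi_2$, satisfy*
$$W\big((\tau_1\cap\tau_2)\setminus(\pi_1\cap\pi_2)\big)=o(NL/\theta_1^2),$$
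$$A(\tau_1\cap\tau_2)=W(\tau_1\cap\tau_2)+o(NL/\theta_1).$$
*In particular, if $S=0$, then $p(\tau_1\cap\tau_2)=o(p(\tau_2))$ and the two partitions are not nested.*

*Proof.* Apply property 2 for $\tau_1$ with $\xi=\tau_2$ and $\xi=\pi_2$, and then with the roles exchanged. Up to $o(NL/\theta_1)$, the number $A(D_1\cap D_2)$ equals both $\rho_1W(D_1\cap D_2)$ and $\rho_2W(D_1\cap D_2)$. Likewise, $D_1\cap\pi_2$ has relative density both $\rho_1$ and $1$, and $\pi_1\cap D_2$ has relative density both $1$ and $\rho_2$. In each case the two densities differ by order $\theta_1$. So each of the three sets has weight $o(NL/\theta_1^2)$. The second formula now follows from property 2. ∎

A single ground state overfits by $A(\tau)-W(\tau)=(\rho-1)n(\pi)L/h+o(NL/\theta)$ links. The consensus of two ground states removes this excess to leading order.

We next ask when real communities survive. Let $p_{ij}=k/N\to0$, and plant a partition $\sigma^*$ into $q\to\infty$ equal groups. Inside groups, the link probability is multiplied by $\omega$, where $1<\omega=O(1)$. Consider resolutions with $\theta\asymp\ln\omega$, and suppose that the limits
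$$I=\lim\frac{k(\omega\ln\omega-\omega+1)}{2q\ln q}\in(0,\infty),\qquad I_\gamma=\lim\frac{k\theta(\omega-\gamma)}{2q\ln q}$$
exist. Below, $|\sigma|$ counts the pairs in $\sigma$.

**Corollary 7.**

(a) *If $I_\gamma>1$, then whp every near ground state satisfies $|\tau\triangle\sigma^*|=o(|\sigma^*|)$.*

(b) *If $I_\gamma<1$, then whp every near ground state satisfies $|\tau\cap\sigma^*|=o(|\sigma^*|)$.*

(c) *If $I>1$, case (a) holds whenever $\theta/\ln\omega$ lies in a fixed, sufficiently small neighborhood of $1$. If $I<1$ and $\sigma^*$ is uniformly random, no estimator achieves the accuracy of (a) whp.*

*Proof.* Here $k\theta^2\asymp q\ln q$. Consequently $L\sim\ln q$, $N/q\to\infty$, $p(\sigma^*)\asymp NL/\theta^2$, and Theorem 4 applies. The core refines $\sigma^*$. A node in a core group of size $s\le N/q$ contributes
$$I_\gamma\,\frac{sq}N+\frac1s+o(1)$$
to $\theta\Phi/L$. By property 1, the average contribution is at least $\max(1,I_\gamma)-o(1)$.

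If $I_\gamma>1$, almost all nodes must therefore have $s\sim N/q$. Then $|\pi|\sim|\sigma^*|$ and $n(\pi)=o(N)$, and property 3 gives $|D|=o(|\sigma^*|)$. If $I_\gamma<1$, almost all nodes must have $s=1$. Then $|\pi|=o(|\sigma^*|)$, and $S(D)=o(S(\sigma^*))$ by property 1. This proves (a) and (b).

The function $\theta(\omega-\gamma)=\omega\theta-e^\theta+1$ equals $\omega\ln\omega-\omega+1-O((\theta-\ln\omega)^2)$. This gives the first part of (c).

For the second part, the mutual information between $\sigma^*$ and $A$ is at most the relative entropy of the planted law with respect to the null law. This is $(I+o(1))N\ln q$. There are $q^{(1-o(1))N}$ equipartitions. Only $q^{o(N)}$ of them are within $o(|\sigma^*|)$ pairs of a given estimate, since any two of these differ by moving $o(N)$ nodes. Fano's inequality bounds the probability of success by $I+o(1)$. ∎

The condition $I>1$ is the large-$q$ form of the first moment bound in [13], where the search uses the model parameters. The scan over $\gamma$ needs no number of groups. By Corollary 6, a ground state in case (b) is exposed by its disagreement with those at separated resolutions.

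## VIII. A Lower Bound for Arbitrary Networks

From now on resolutions are fixed, and we may take $L=\ln k$. Consider any sequence of simple graphs with $M$ links, degrees $k_i\ge1$ and mean degree $k$, such that
$$k\to\infty,\qquad \Delta=\max_ik_i=N^{o(1)},\qquad \limsup\frac{k}{(\prod_ik_i)^{1/N}}\le\beta<\infty.\tag{15}$$
The null model is $p_{ij}=k_ik_j/2M$. Regular graphs have $\beta=1$, and there is no restriction on triangles or other short cycles. Write $\lambda=\gamma-1$ and $\phi(\lambda)=1/\theta$. The function $\phi$ is strictly decreasing.

**Theorem 8.** *Under (15), for fixed $\gamma>1$ and with $\kappa=e\beta/2$,*
$$C^*(\gamma)\ge\big(\phi(\kappa\lambda)-o(1)\big)N\ln k.$$

Up to a rescaling of $\gamma-1$, every such network is thus at least as modular as a random graph.

We first record some calculus. Define $f(s)=\inf_{\lambda>0}[\phi(\lambda)+s\lambda]$ for $s\ge0$. This function is continuous, increasing and concave, with $f(0)=0$ and $f(s)/s\to0$ as $s\to\infty$. Since $d\lambda/d\theta=h/\theta^2$, the infimum is attained where $s=1/h$. At that point,
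$$f(s)=s(\rho-1)=\phi(\lambda)+s\lambda,\qquad sf'(s)=-\lambda\phi'(\lambda)=\frac\lambda h.\tag{16}$$
The last quantity equals
$$\frac1\theta\cdot\frac{\sum_{j\ge2}\theta^j/j!}{\sum_{j\ge2}(j-1)\theta^j/j!},$$
which decreases in $\theta$. Hence **$f$ is convex in $\ln s$ and $\phi$ is convex in $\ln\lambda$**. Also, $\lambda/\theta$ increases with $\theta$, so $\phi(\kappa\lambda)\ge\phi(\lambda)/\kappa$ for $\kappa\ge1$.

The proof uses a greedy coloring in which short cycles can only help. Correlation inequalities were used for this purpose by Alon [19] in the case of two groups.

*Proof of Theorem 8.* **Construction.** Fix $\mu>0$, $\eta\in(0,1)$ and an integer $R$. Set
$$q=\Big\lceil\frac{k}{(1+\eta)\mu L}\Big\rceil,\qquad \alpha=\frac1{(1+\eta)q}\sim\frac{\mu L}k,\qquad K=L^2.$$
Assign to each node an independent uniform round in $\{0,\dots,R-1\}$, and condition on the rounds for now. Let $b_i$ be the number of neighbors of $i$ in strictly earlier rounds.

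Process the nodes one by one in order of rounds. For each of $q$ colors $c$, let $n_{ic}$ be the number of these $b_i$ neighbors that hold $c$. Call $c$ a *candidate*, and set $y_{ic}=1$, if $n_{ic}+\zeta_{ic}>z_i$. Otherwise set $y_{ic}=0$. Here the $\zeta_{ic}$ are independent and uniform on $[0,1]$, and the deterministic threshold $z_i$ is chosen so that $\mathbb Ey_{ic}=K/q$.

Node $i$ takes each candidate with probability $1/((1+\eta)K)$. If there are at most $(1+\eta)K$ candidates, these choices are made mutually exclusive. Otherwise the node *overflows*, and the choices are made independently. Let $x_{ic}$ indicate that $i$ takes $c$, so that $\mathbb Ex_{ic}=\alpha$. The partition $\sigma$ groups by color the nodes that hold exactly one color. All other nodes are singletons.

Compare this with the *free process*, in which the choices are always independent. The history of any single color has the same law in both processes. In the free process, different colors evolve independently. Moreover, $x_{ic}$ and $y_{ic}$ are increasing functions of independent variables located within distance $R$ of $i$.

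**Overflow.** For $v\ge1$, we claim that $\mathbb E\prod_cv^{y_{ic}}$ is at most its value in the free process. Switch the nodes preceding $i$ to the free rule one at a time, from last to first. When node $j$ is switched, all later nodes already follow the free rule. Conditional on the history up to and including $j$, the expectation therefore has the form
$$\prod_c(g_c+g'_cx_{jc}),\qquad g_c,g'_c\ge0.$$
Exclusive and independent choices give the same constant and linear terms. Exclusive choices remove the higher terms, which are nonnegative. This proves the claim.

The Chernoff bound now shows that a node overflows with probability at most $e^{-\eta^2K/3}$. Since $qNk\,e^{-\eta^2K/3}=o(N)$,
$$\mathbb EA(\sigma)\ge\sum_{i,c}\mathbb E[x_{ic}n_{ic}]-o(N).\tag{17}$$

**Gain.** Let $\psi$ be convex, let $x$ be one summand of $n_{ic}$, and let $Y$ be the sum of the others. Then
$$\mathbb E\psi(x+Y)=\mathbb E\psi(Y)+\mathbb E\big[x\,(\psi(Y+1)-\psi(Y))\big].$$
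Increasing functions of independent variables are nonnegatively correlated [20]. So replacing $x$ by an independent copy does not increase this expectation. Repeating the replacement, as in [21], gives $\mathbb E\psi(n_{ic})\ge\mathbb E\psi(n')$, where $n'$ is binomial with parameters $b_i$ and $\alpha$.

With $z=\lfloor z_i\rfloor$, we have $y_{ic}n_{ic}=zy_{ic}+(n_{ic}-z)_+$. Hence
$$\mathbb E[y_{ic}n_{ic}]\ge zK/q+\mathbb E(n'-z)_+\ge v_iK/q$$
for any $v_i$ with $\mathbb P(n'\ge v_i)\ge K/q$. By Jensen's inequality, the same bound holds for $v_i=\alpha b_i$. In either case, node $i$ contributes at least $v_i/(1+\eta)$ to (17).

Put $s_i=\alpha b_i/L$. For $s_i\in[1/T,T]$ with $T$ fixed, Stirling's formula gives
$$\mathbb P(n'\ge\rho's_iL)=k^{-s_i(\rho'\ln\rho'-\rho'+1)+o(1)},$$
uniformly for $\rho'$ in compact subsets of $(1,\infty)$. As $K/q=k^{-1+o(1)}$, equation (16) allows us to take $v_i=\alpha b_i+(f(s_i)-o(1))L$.

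For the other nodes take $v_i=\alpha b_i$. Their values $f(s_i)$ sum to at most $Nf(1/T)+O(N)f(T)/T$, because $\sum_is_i=O(N)$. Letting $T\to\infty$, we obtain
$$(1+\eta)\,\mathbb EA(\sigma)\ge\sum_i\big[\alpha b_i+Lf(s_i)\big]-o(NL).$$

**Penalty.** The variables $x_{ic}$ and $x_{jc}$ are independent when $i$ and $j$ are more than $2R$ apart. The other pairs have total $p$-weight at most $\Delta^{2R+3}=o(N)$. Thus
$$(1+\eta)\,\mathbb Ep(\sigma)\le\alpha M+o(N).$$

**Averaging over rounds.** We have $\mathbb E\sum_ib_i=(1-1/R)M$ and $\alpha M\sim\mu NL/2$. Given that $i$ is in round $l$, the variable $s_i$ has mean $(1+o(1))(l/R)\mu k_i/k$ and variance $O(k_i/k^2)$. By concavity, $|f(s)-f(s')|\le f(|s-s'|)$. Replacing each $s_i$ by $(l/R)\mu k_i/k$ therefore changes $\mathbb E\sum_if(s_i)$ by $o(N)$. Replacing the average over $l$ by an integral costs at most $Nf(\mu)/R$.

Letting $R\to\infty$ and $\eta\to0$ gives
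$$\frac{C^*(\gamma)}{NL}\ge\frac1N\sum_i\int_0^1f\Big(\frac{t\mu k_i}k\Big)dt-\frac{\lambda\mu}2-o(1)\ge f\Big(\frac\mu{e\beta}\Big)-\frac{\lambda\mu}2-o(1).$$
The last step is Jensen's inequality in $\ln s$, with $\int_0^1\ln t\,dt=-1$. For $\mu=e\beta s$, the bound is $f(s)-\kappa\lambda s-o(1)$. By (16), we can choose $s$ so that $f(s)-\kappa\lambda s=\phi(\kappa\lambda)$. ∎

## IX. Significance of Plateaus and Hierarchies

The cohesion of a fixed partition is linear in $\gamma$, while the noise curve $\phi$ is strictly convex. A long chord whose ends respect Theorem 8 must rise above the noise curve in between. This connects the two tests of [1].

Fix resolutions $1<\gamma_1<\dots<\gamma_m$ with $m\ge2$, and put $r=\min_l\lambda_{l+1}/\lambda_l$. Suppose that the observed network has nested near ground states $\sigma_1\supset\dots\supset\sigma_m$ at these resolutions. Their *$P$-value* is the probability that a null network, with independent links of probabilities $p_{ij}$, has nested partitions whose cohesions are at least as large at every $\gamma_l$. For a *plateau*, where one partition is a near ground state at all $\gamma_l$, the null network must likewise match it with one partition. Both definitions account for the search over all partitions.

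**Theorem 9.** *In each of the following cases there is an $\varepsilon>0$, depending only on the resolutions and on $\beta$, such that the $P$-value is at most $k^{-\varepsilon N}$ for large $N$.*

1. *The network satisfies (15) and has a plateau with $r\ge8\beta^2$.*
2. *The network satisfies (15) and has nested near ground states with $r\ge8\beta^2$ and $m\ge6\beta$.*
3. *The network satisfies (15) with $\beta=1$ and has two nested near ground states with $r\ge8$.*
4. *The network is drawn as in Theorem 3 and has two nested near ground states, with any $r>1$. Here the implication holds whp.*

*Proof.* Set $\kappa=e\beta/2$ in cases 1–3 and $\kappa=1$ in case 4. By Theorems 8 and 3, $C_{\gamma_l}(\sigma_l)\ge(\phi(\kappa\lambda_l)-o(1))N\ln k$. By Proposition 2, it suffices to find admissible weights with
$$\sum_la_l\,\phi(\kappa\lambda_l)>1.\tag{18}$$

Consider two consecutive resolutions, labeled $1$ and $2$, and write $r$ for their ratio $\lambda_2/\lambda_1$. For $w\in(0,1)$, put
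$$\lambda_w=(1-w)\lambda_1+w\lambda_2,\qquad \Theta=1/\phi(\lambda_w),\qquad a_1=(1-w)\Theta,\qquad a_2=w\Theta,$$
and give all other resolutions weight zero. By convexity in $\ln\lambda$, the sum in (18) is at least $\phi(\kappa r^w\lambda_1)/\phi(\lambda_w)$. It exceeds one if
$$\kappa<\frac{1-w+wr}{r^w}.\tag{19}$$
The right side increases with $r\ge1$. The second condition in (5) holds with equality. The first says that $a_1\le\theta_1$. Since $\Theta\le\theta_2$, it holds if
$$1-w\le\theta_1/\theta_2.\tag{20}$$

*Case 1.* Take $w=1/2$. The right side of (19) exceeds $\sqrt r/2\ge\sqrt2\,\beta>\kappa$. For a single partition, $a_1C_{\gamma_1}+a_2C_{\gamma_2}=\Theta C_{1+\lambda_w}$. We can therefore apply Proposition 2 at the single resolution $1+\lambda_w$, and (20) is not needed.

*Case 2.* If $\theta_{l+1}\le2\theta_l$ for some $l$, use that pair with $w=1/2$. Both (19) and (20) hold. Otherwise take $a_l=\theta_l/4$ for all $l$. The partial sum $t=a_1+\dots+a_l$ is then at most $\theta_l/2$, so
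$$e^t-1-t\le\tfrac14(e^{\theta_l}-1-\theta_l)=a_l\lambda_l.$$
This implies (5). The sum in (18) is at least $m/4\kappa\ge3/e>1$.

*Case 3.* If $\theta_1/\theta_2\ge0.3$, take $w=0.7$. Then (20) holds, and the right side of (19) is at least $5.9/8^{0.7}>1.37>e/2$.

Otherwise take $a_1=\theta_1$ and $a_2=\theta_2-2\theta_1$. Then $a_1\theta_1+a_2\theta_2=(a_1+a_2)^2$, so (5) follows from the convexity of $(e^\theta-1)/\theta$. The sum in (18) is at least $(2-2\theta_1/\theta_2)/\kappa>2.8/e>1$.

*Case 4.* Take $w=1-\theta_1/\theta_2$. Then (20) holds, and (19) is the strict inequality of arithmetic and geometric means. ∎

A partition that is optimal at two resolutions is optimal between them, by linearity [5]. In particular, a partition that is optimal both at $\gamma=1$ and at some fixed $\gamma>1$ falls under case 1, whatever the value of $\beta$.

## X. Conclusion

For resolutions above one and large degrees, noise in the model (8)–(9) enters the Potts Hamiltonian as a chemical potential for the number of groups. This determines the ground state energy in the presence of a weak signal of any shape. It also separates the ground state into a core and a set of spurious pairs. The density of the spurious pairs is set by the resolution, which is why they disappear from the consensus of two resolutions. For many equal planted groups, the scan succeeds down to the threshold below which no method can recover them. For arbitrary networks satisfying (15), a sufficiently wide plateau or hierarchy is itself a certificate of significance.

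Apart from the finite-size bound of Proposition 2, these conclusions are asymptotic, and our error bounds vanish only logarithmically in $k$. The factor $8\beta^2$ has not been optimized. We do not know whether, for every regular network satisfying (15), any two distinct resolutions above one suffice, as they do for the ensembles of Theorem 3.
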